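# The Newton Iteration on Homogeneous Manifolds and Its Optimal Radius of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We extend the Newton iteration of Owren and Welfert from a Lie group to a manifold on which the group acts transitively. Each step uses a least-norm solution of the linearized equation in the Lie algebra. Suppose that the zero is regular and that the normalized differential has a concave modulus of continuity $\omega$ on a ball of explicit size. We give a radius of convergence that depends on $\omega$ alone, and we prove that no larger radius is valid for all homogeneous manifolds and all norms. For a Lipschitz constant $L$ on the ball of radius $1/L$, the radius is $(1-1/\sqrt5)/L$ and the convergence is quadratic. In particular the Euclidean radius $2/(3L)$ fails, already for nilpotent groups acting on $\mathbb R^N$.

## 1 Motivation

Implicit integrators on a Lie group $G$ lead to equations $f(y)=0$, where $f$ maps $G$ to its Lie algebra $\mathfrak g$. Owren and Welfert [12] proposed the iteration

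$$\mathrm df_{y_n}(u_n)+f(y_n)=0,\qquad y_{n+1}=y_n\cdot\exp(u_n), \tag{1}$$

which they call Version 1. Their Theorem 4.3 gives local quadratic convergence when $\|\mathrm df_y^{-1}\|\le\eta$ and $\mathrm df$ has Lipschitz constant $\gamma$ on an exponential ball of radius $R$. Its proof yields the radius

$$\min\Big\{\frac1{2c_1\eta\gamma},\ \frac R2,\ \frac{c_2}{\mu}\Big\}. \tag{2}$$

Here $\mu$ is the norm of the Lie bracket, and $c_1\ge1$ and $c_2$ come from the Baker–Campbell–Hausdorff formula.

Wang and Li [16] later used a Kantorovich theorem to obtain convergence to a nearby zero within the radius $1/(4L)$, where $L\le\eta\gamma$ is the affine invariant Lipschitz constant. Argyros and Hilout [2] refined this with a center-Lipschitz constant. Analytic maps and averaged Lipschitz conditions are treated in [8, 5]. In Banach spaces the optimal radius is $2/(3L)$, by Rheinboldt [14] and Traub and Woźniakowski [15].

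Many state spaces, such as spheres and Stiefel manifolds, carry a transitive group action without being groups. The extension of (1) to these homogeneous manifolds is left open in [12, Section 6]. The obstacle is the stabilizer: nearby points no longer correspond to unique elements of $\mathfrak g$. Newton methods based on a Riemannian metric or on local parametrizations are available [1, 4, 9]. We know of no earlier determination of the optimal radius for an iteration that uses only the action and a norm on $\mathfrak g$.

We keep (1) and take $u_n$ of least norm. This choice is classical for underdetermined equations [3], and the corresponding freedom in Lie group integrators is studied in [7, 10]. For a regular zero we prove the following.

- If $\mathrm df$ is $L$-Lipschitz on a metric ball of radius $R$, the iteration converges quadratically to that zero within the radius $(1-1/\sqrt5)\min\{R,1/L\}$. The bracket and the injectivity radius play no role. The constant is $0.5527\ldots$, which improves on those in (2) and [16] even for groups.
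- The Lipschitz condition can be replaced by any concave modulus of continuity $\omega$ in the sense of Section 2.3, on a ball of explicit size. The radius is again explicit.
- For every such $\omega$ this radius is optimal in the class of all homogeneous manifolds and norms, however large the ball on which the hypothesis holds. We do not claim optimality for a fixed manifold or for the subclass of groups.

Section 2 fixes the notation and Section 3 defines the iteration. Convergence is proved in Section 4 and optimality in Section 5. One scalar lemma is proved in the Appendix.

## 2 Background and Notations

### 2.1 Homogeneous manifolds

Let $G$ be a Lie group whose Lie algebra $\mathfrak g$ is a Banach space with norm $\|\cdot\|$. No invariance of the norm is assumed. Let $G$ act smoothly from the right on a connected Hausdorff Banach manifold $\mathcal M$. We call $\mathcal M$ *homogeneous* if the orbit maps $g\mapsto x\cdot g$ are submersions. In finite dimension this is the usual notion of a transitive action. The vectors

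$$X_u(x)=\frac{d}{dt}\Big|_{t=0}x\cdot\exp(tu),\qquad u\in\mathfrak g,$$

then fill the tangent space at $x$. The setting of [12] is that of a group acting on itself.

### 2.2 Distance and convergence

A *broken curve* is a finite concatenation of arcs $t\mapsto x\cdot\exp(tu)$, $0\le t\le1$. Its length is the sum of the norms $\|u\|$. Let $d(x,z)$ be the infimum of the lengths of broken curves from $x$ to $z$. On a group this is the distance used in [8, 16]. The ball $B_r(y)=\{x:d(y,x)<r\}$ is connected, since it contains every broken curve of length less than $r$ starting at $y$.

We recall three standard facts.

First, $d$ is locally bi-Lipschitz equivalent to the distance in a chart, so it is a metric inducing the topology. One inequality holds because $X_u$ is locally bounded by a multiple of $\|u\|$. For the other, a local section $s$ of an orbit map joins nearby points $x,z$ by the arc with $u=\exp^{-1}(s(x)^{-1}s(z))$.

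Second, $d$ is complete. For the identity component of $G$ this follows from the first fact and left invariance. A sequence in $\mathcal M$ with summable consecutive distances lifts to such a sequence in $G$.

Third, if a $C^1$ curve $c$ satisfies $c'(t)=X_u(c(t))$ at some $t$, the first fact gives

$$d(c(t),c(t+s))\le |s|\,\|u\|+o(s). \tag{3}$$

### 2.3 Moduli of continuity

A *modulus* is a continuous, concave, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t_\omega)=1$ for some $t_\omega$. The main examples are $Lt^\alpha$ with $0<\alpha\le1$. Concavity gives $|\omega(s)-\omega(t)|\le\omega(|s-t|)$ and $\omega(kt)\le k\omega(t)$ for $k\ge1$.

Put $\Omega(t)=\int_0^t\omega$, and for $0\le t<t_\omega$ define

$$h(t)=t-\Omega(t),\qquad \chi(t)=\frac{h(t)}{h'(t)},\qquad \psi(t)=t+\frac{\Omega(t)}{h'(t)}.$$

Both $\chi$ and $\psi$ increase strictly from $0$ to $\infty$. The function $D(t)=2\Omega(t)-t\omega(t)$ is nonnegative and nondecreasing, because $D'=\omega-t\omega'\ge0$ almost everywhere. Moreover

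$$\psi h'=h+D,\qquad\text{so that}\quad\psi\ge\chi. \tag{4}$$

As $t$ runs through $(0,t_\omega)$, the mean value $\Omega(\chi(t))/\chi(t)$ increases from $0$, while $h'(t)$ decreases from $1$ to $0$. They agree at exactly one point $r_*$. Define

$$p_*=h(r_*),\qquad U_*=\chi(r_*),\qquad \sigma=\psi^{-1}(U_*),\qquad \tau=r_*+\tfrac12U_*. \tag{5}$$

Then $\sigma\le r_*$ by (4), and

$$\Omega(U_*)=p_*,\qquad \Omega(\chi(t))<h(t)\quad(0<t<r_*). \tag{6}$$

For $\omega(t)=Lt$ we have $\psi=\chi$. The equation for $r_*$ becomes $5(1-Lr_*)^2=1$, and

$$\sigma=r_*=\Big(1-\frac1{\sqrt5}\Big)\frac1L,\qquad U_*=\frac{2}{\sqrt5\,L},\qquad \tau=\frac1L. \tag{7}$$

## 3 The Newton iteration on a homogeneous manifold

### 3.1 The differential of the map f

Let $F$ be a Banach space and $f:\mathcal M\to F$ a $C^1$ map with tangent maps $f'_x$. Following [12], define $\mathrm df_x:\mathfrak g\to F$ by

$$\mathrm df_x(u)=f'_x(X_u(x))=\frac d{dt}\Big|_{t=0}f(x\cdot\exp(tu)).$$

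A zero $y$ of $f$ is *regular* if $f'_y$ is an isomorphism. Then $\mathrm df_y$ is onto, and from now on $F$ carries the equivalent norm

$$\|p\|=\inf\{\|u\|:\mathrm df_y(u)=p\}. \tag{8}$$

On a group this is $\|\mathrm df_y^{-1}p\|$.

**Definition 3.1** *The differential $\mathrm df$ has modulus $\omega$ on $B_R(y)$ if*

$$\|\mathrm df_x-\mathrm df_z\|\le\omega(\ell) \tag{9}$$

*whenever $x$ and $z$ are joined by a broken curve of length $\ell$ inside $B_R(y)$.*

For $\omega(t)=Lt$ it is enough to check (9) on single arcs.

**Example 3.1** Let $\mathrm{SO}(n)$ act on the Stiefel manifold $\{x\in\mathbb R^{k\times n}:xx^T=I\}$, $k<n$, and use spectral norms. If $f$ is the restriction of a $C^2$ map, then $\mathrm df_x(u)=f'(x)[xu]$. The derivative of this expression along $X_v$ is $f''(x)[xv,xu]+f'(x)[xvu]$. Hence (9) holds with $\omega(t)=Lt$, where $L$ is any bound for $\|f'\|+\|f''\|$ on the ball.

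### 3.2 The iteration

> **NEWTON'S METHOD ON THE HOMOGENEOUS MANIFOLD $\mathcal M$**
>
> - Among the solutions $u\in\mathfrak g$ of $\mathrm df_{y_n}(u)+f(y_n)=0$, choose one of least norm and call it $u_n$.
> - Set $y_{n+1}=y_n\cdot\exp(u_n)$.

We assume that the least norm is attained whenever the linear equation is solvable. This is automatic if $\mathfrak g$ is finite dimensional or reflexive, and at points where $\mathrm df_x$ is invertible. Any sequence produced in this way is called a *Newton sequence*. For a Hilbert norm, $u_n$ is given by the Moore–Penrose inverse. On a group the method is (1).

## 4 Convergence analysis

Write $d_n=d(y,y_n)$. The constants $r_*,\sigma,\tau$ are those of (5).

**Theorem 4.1 (general modulus)** *In the setting of Section 3, suppose that*

- *$y$ is a regular zero of $f$,*
- *$\mathrm df$ has modulus $\omega$ on $B_\tau(y)$.*

*Then, if $y_0\in B_\sigma(y)$,*

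- *every Newton sequence from $y_0$ is well defined and stays in $B_{r_*}(y)$,*
- *$d_n\le t_n$ for $n\ge1$, where $h(t_1)=\Omega(\psi(d_0))$, $h(t_{n+1})=\Omega(\chi(t_n))$, and $t_n$ decreases to $0$,*
- *$d_{n+1}\le(1+o(1))\,\Omega(d_n)$ as $n\to\infty$.*

In particular, a Hölder exponent $\alpha$ gives convergence of order $1+\alpha$.

**Theorem 4.2 (Lipschitz case)** *In the setting of Section 3, suppose that*

- *$y$ is a regular zero of $f$,*
- *$\mathrm df$ has modulus $Lt$ on $B_R(y)$.*

*Let $\sigma_R=(1-1/\sqrt5)\min\{R,1/L\}$. Then, if $y_0\in B_{\sigma_R}(y)$, every Newton sequence from $y_0$ is well defined and converges to $y$, with*

$$d_{n+1}\le d_n^2/\sigma_R\quad(n\ge0),\qquad d_{n+1}\le\big(\tfrac L2+o(1)\big)d_n^2 .$$

The proof measures the error by the residual. The main point is that every iterate after $y_0$ lies on the branch of $f^{-1}$ through $y$, where a small residual implies a small error. The next four lemmas assume the hypotheses of Theorem 4.1.

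**Lemma 4.1** *If $t=d(y,x)<r_*$, then $f'_x$ is an isomorphism, and for all $p\in F$*

$$\inf\{\|u\|:\mathrm df_x(u)=p\}\le\|p\|/h'(t).$$

**Proof:** By (9), $\|\mathrm df_x-\mathrm df_y\|\le\omega(t)<1$. Take $k>1$ with $k\omega(t)<1$, and $u$ with $\mathrm df_y(u)=p$ and $\|u\|\le k\|p\|$. The remainder $p-\mathrm df_x(u)$ has norm at most $k\omega(t)\|p\|$. Repeating this on the remainder and summing gives a solution of norm at most $k\|p\|/(1-k\omega(t))$. Now let $k\to1$.

Thus $f'_x$ is onto throughout the connected set $B_{r_*}(y)$. The isomorphisms are open and closed among the surjective operators, and $f'_y$ is one of them. **Q.E.D.**

The next lemma uses the classical continuation of an inverse along rays; see John [6] and Wang [17].

**Lemma 4.2** *There is a continuous map $S:\{p\in F:\|p\|<p_*\}\to B_{r_*}(y)$ such that*

$$S(0)=y,\qquad f(S(p))=p,\qquad h\big(d(y,S(p))\big)\le\|p\|.$$

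*Its image $V$ is open and connected.*

**Proof:** By Lemma 4.1, $f$ is a local diffeomorphism on $B_{r_*}(y)$. Let $c$ be the maximal lift to this ball of the segment $t\mapsto tp$, $0\le t\le1$, with $c(0)=y$. By (3) and Lemma 4.1, the upper right derivative of $h(d(y,c(t)))$ is at most $\|p\|$. Hence $h(d(y,c(t)))\le t\|p\|$.

So $c$ stays in the closed ball of radius $h^{-1}(\|p\|)<r_*$, and it is Lipschitz for $d$. By completeness it extends to $[0,1]$. Put $S(p)=c(1)$.

Finitely many local inverses of $f$ lift the segment, and the same inverses lift all nearby segments. Therefore $S$ coincides near $p$ with a local inverse of $f$. It is thus continuous and open. **Q.E.D.**

Let $\nu(x)=\inf\{\|u\|:\mathrm df_x(u)+f(x)=0\}$ denote the length of the Newton step at $x$.

**Lemma 4.3** *We have $\nu(x)\le\psi(d(y,x))$ on $B_{r_*}(y)$ and $\nu(x)\le\chi(h^{-1}(\|f(x)\|))$ on $V$. In particular $\nu<U_*$ on $B_\sigma(y)\cup V$.*

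**Proof:** Join $y$ to $x$ by a broken curve $c$ of length $\ell<r_*$. Parametrize it so that $c'=X_{\xi}(c)$ with $\xi$ piecewise constant of norm one. Then

$$f(x)=\mathrm df_x\Big(\int_0^\ell\xi(t)\,dt\Big)+\int_0^\ell(\mathrm df_{c(t)}-\mathrm df_x)(\xi(t))\,dt .$$

The last integral has norm at most $\int_0^\ell\omega(\ell-t)\,dt=\Omega(\ell)$. Lemma 4.1 gives $\nu(x)\le\ell+\Omega(\ell)/h'(\ell)=\psi(\ell)$. Let $\ell\to d(y,x)$.

If $x\in V$ and $t=h^{-1}(\|f(x)\|)$, then $d(y,x)\le t<r_*$. Lemma 4.1 now gives $\nu(x)\le h(t)/h'(t)$. **Q.E.D.**

**Lemma 4.4** *Let $x\in B_\sigma(y)\cup V$, $\mathrm df_x(u)+f(x)=0$ and $\|u\|<U_*$. Then*

$$x\cdot\exp(u)\in V,\qquad \|f(x\cdot\exp(u))\|\le\Omega(\|u\|). \tag{10}$$

**Proof:** Let $\mathcal A$ be the set of pairs $(x,u)$ that satisfy the hypotheses. It projects onto the connected set $B_\sigma(y)\cup V$ by Lemma 4.3, and its fibres are convex. The projection is open: if $(x,u)\in\mathcal A$ and $z$ is near $x$, then $\mathrm df_z(u)+f(z)$ is small, and by Lemma 4.1 a small change of $u$ removes it. Consequently $\mathcal A$ is connected.

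Let $\mathcal A_0\subset\mathcal A$ consist of the pairs with $x\cdot\exp(u)\in V$. This set is open in $\mathcal A$ and contains $(y,0)$. For a pair in $\mathcal A_0$, the arc $x\cdot\exp(tu)$ has length less than $U_*$ and both ends in $B_{r_*}(y)$. It therefore lies in $B_\tau(y)$, and (9) yields

$$\|f(x\cdot\exp(u))\|=\Big\|\int_0^1(\mathrm df_{x\cdot\exp(tu)}-\mathrm df_x)(u)\,dt\Big\|\le\Omega(\|u\|). \tag{11}$$

Suppose that pairs in $\mathcal A_0$ converge to $(x,u)\in\mathcal A$. Then (11) and (6) give $\|f(x\cdot\exp(u))\|\le\Omega(\|u\|)<p_*$. So $S$ is continuous at this residual, and the identity $x\cdot\exp(u)=S(f(x\cdot\exp(u)))$ passes to the limit. Thus $\mathcal A_0$ is also closed, and $\mathcal A_0=\mathcal A$. **Q.E.D.**

**Proof of Theorem 4.1:** By Lemmas 4.3 and 4.4, $y_1\in V$ and $\|f(y_1)\|\le h(t_1)<p_*$. If $y_n\in V$ and $\|f(y_n)\|\le h(t_n)<p_*$, the same lemmas give $y_{n+1}\in V$ and

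$$\|f(y_{n+1})\|\le\Omega(\chi(t_n))=h(t_{n+1}).$$

By (6), $t_n$ decreases and its only possible limit is $0$. Lemma 4.2 gives $d_n\le t_n$.

Whenever $d_n<\sigma$, the estimate for the first step applies to $y_n$:

$$h(d_{n+1})\le\Omega(\psi(d_n)). \tag{12}$$

Since $h(t)\sim t\sim\psi(t)$ as $t\to0$, and $\Omega(kt)\le k^2\Omega(t)$ for $k\ge1$, the last assertion follows. **Q.E.D.**

**Proof of Theorem 4.2:** Let $L'=\max\{L,1/R\}$. By (7), Theorem 4.1 applies with $\omega(t)=L't$ and $\sigma=\sigma_R$. Inequality (12) reads $d_{n+1}\le\varphi(d_n)$, where

$$\frac{\varphi(t)}{t^2}=\frac{L'\,(\psi(t)/t)^2}{1+\sqrt{1-L'^2\psi(t)^2}} .$$

This quotient increases on $(0,\sigma_R]$, and $\varphi(\sigma_R)=\sigma_R$. The first bound follows by induction.

For the second, (11) holds with the original constant $L$. Hence $h(d_{n+1})\le\frac L2\psi(d_n)^2$, and $h(t)\sim t\sim\psi(t)$. **Q.E.D.**

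**Remark 4.1** *The hypotheses of [12, Theorem 4.3] give (9) with $L=\eta\gamma$ on any metric ball contained in their exponential ball. Near $y$, the distance $d(y,y\cdot\exp(v))$ is comparable to $\|v\|$. Theorem 4.2 therefore gives quadratic convergence in the sense of [12] as well.*

**Remark 4.2** *A center-Lipschitz constant $L_0\le L$, as in [2], can be included. Lemmas 4.1 and 4.2 use only a bound $\|\mathrm df_x-\mathrm df_y\|\le L_0d(y,x)$. The proof of Theorem 4.1 then runs with $h(t)=t-L_0t^2/2$ and $\Omega(t)=Lt^2/2$, and (5) holds with $U_*=2/\sqrt{L(L+4L_0)}$.*

## 5 Extremal examples

**Theorem 5.1 (optimality)** *Let $\omega$ be a modulus, let $\sigma$ be given by (5), and let $r>\sigma$ and $R>0$. Then there exist*

- *a finite dimensional nilpotent Lie group acting transitively on some $\mathbb R^N$, and a norm on its Lie algebra,*
- *a smooth map $f:\mathbb R^N\to\mathbb R^N$ with a regular zero $y$, such that $\mathrm df$ has modulus $\omega$ on $B_R(y)$,*
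- *a point $y_0\in B_r(y)$,*

*such that every Newton sequence from $y_0$ becomes constant at a point outside $B_R(y)$.*

The coordinates will be divided into blocks. At step $n$, block $n$ forces a long Newton step. Along that step the later blocks are pushed away from the zero, which makes the next step long as well. We first arrange this with continuous vector fields and then approximate them by polynomial ones.

For $\lambda<1$ close to $1$, $\lambda\omega$ is a modulus. Its radius tends to $\sigma$ as $\lambda\to1$, because the equations defining $r_*$ and $\sigma$ are continuous and strictly monotone. It is therefore enough to fix $\varepsilon>0$ and construct an example in which $\mathrm df$ has modulus $(1+\varepsilon)\omega$.

In this section $|\cdot|$ is the maximum norm, and moduli of functions on $\mathbb R^N$ refer to it. We write $[t]_a^b=\max\{a,\min\{t,b\}\}$.

### 5.1 Scalar data

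Choose $r_0\in(\sigma,\min\{r,t_\omega\})$ so close to $\sigma$ that $U_0=\psi(r_0)$ satisfies $U_0-r_0<U_*$. Note that $U_0>U_*$. Choose $\bar r\in(r_*,t_\omega)$ with $\chi(\bar r)-\bar r>2R$. Put

$$\beta(t)=\omega\big([t]_0^{\bar r}\big),\qquad b(t)=\int_0^t\beta .$$

The map $t\mapsto t-b(t)$ is an increasing bijection of $\mathbb R$ that equals $h$ on $[0,\bar r]$. Let $\rho$ be its inverse, and let $m(p)=1-\beta(\rho(p))$. The function $m$ is positive, continuous and nonincreasing.

**Lemma 5.1** *There exist $K\ge1$, positive numbers $p_0,\dots,p_K$, and $C^1$ functions $P_n:[0,U_n]\to[0,\infty)$ for $0\le n<K$, where $U_n=p_n/m(p_n)$ for $n\ge1$, such that*

- *$p_0=h(\sigma)$, $\ U_*<U_1<\dots<U_K$, and $U_K-\rho(p_K)>2R$,*
- *$P_n(0)=p_n$, $\ P_n'(0)=-p_n/U_n$, and $P_n(U_n)=p_{n+1}$,*
- *$P_n'$ has modulus $\omega$, and $|P_n'|\le m(P_n)$.*

The proof is given in the Appendix.

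For $p\ge0$ define $\rho_0=v_0=0$ and

$$\rho_k=p+b(\rho_{k-1}),\qquad v_k=p+\beta(\rho_{k-1})\,v_{k-1}.$$

The function $b$ is a nondecreasing contraction, and $b(t)\le t\beta(t)$ for $t\ge0$. Induction then gives, for $k\ge1$,

$$p\le\rho_k\le v_k,\qquad \rho_k\uparrow\rho(p),\qquad v_k\uparrow p/m(p). \tag{13}$$

For an integer $J$, to be fixed below, write $\boldsymbol\rho(p)=(\rho_1,\dots,\rho_J)$ and $\mathbf v(p)=(v_1,\dots,v_J)$.

### 5.2 The map and the vector fields

Let $N=1+KJ$. Block $0$ of $x\in\mathbb R^N$ is a single coordinate $x_0$. For $1\le j\le K$, block $j$ is $(x_{j,1},\dots,x_{j,J})$. Coordinates are ordered by block and then by $k$. Let $c_j(x)$ be the last coordinate of block $j$. With the convention $x_{j,0}=0$, define

$$f_0(x)=g(x_0),\qquad f_{j,k}(x)=x_{j,k}-b(x_{j,k-1}), \tag{14}$$

where

$$g(0)=0,\qquad g'(t)=1-\omega(r_0)+\omega\big(r_0-[t]_0^{r_0}\big).$$

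Then $f(0)=0$, $f'(0)=I$, and $f'$ is invertible everywhere. Each row of $f'$ has at most one nonconstant entry, so $f'$ has modulus $\omega$. On a block with nonpositive entries, $f$ is the identity. Also $g(r_0)=U_0\,g'(r_0)$.

Set $z_0=r_0$ and $w_0=U_0$. For $j\ge1$ set $z_j=\boldsymbol\rho(p_j)$ and $w_j=\mathbf v(p_j)$. By (13), Lemma 5.1 and the choice of $r_0$, all entries of $z_j-w_j$ are nonpositive, and

$$|z_j-w_j|\le\alpha\,U_{j+1}\qquad(0\le j<K) \tag{15}$$

for some $\alpha<1$ independent of $J$. Let $\kappa_j$ be the last entry of $w_j/U_j$. Then $0<\kappa_j\le1$, and $\kappa_j\to1$ as $J\to\infty$.

Choose $\theta>1$ so close to $1$ that $C=\theta^{K+2}$ satisfies

$$C\le2,\qquad C^2\le1+\varepsilon,\qquad C\alpha<1 .$$

Then fix $J$ so large that $\theta\kappa_j>1$ for all $j$ and $|z_K-w_K|>2R$.

The intended iterates $a_0,\dots,a_{K+1}$ are defined by

$$\text{block }j\text{ of }a_n=\begin{cases}0,&j<n-1,\\ z_j-w_j,&j=n-1,\\ z_j,&j=n,\\ \boldsymbol\rho(p_n),&j>n.\end{cases}$$

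Since $\rho(p_0)=\sigma$, we have $|a_0|=r_0$. On the other hand $|a_{K+1}|>2R$.

For $0\le n\le K$ define a vector field $E_n$ as follows.

- On a block $j<n$ it is constant and equal to that block of $-a_n/U_n$.
- On block $n$ it is the constant $-w_n/U_n$.
- On a block $j>n$ it is given by $(E_n)_{j,0}=0$ and

$$(E_n)_{j,k}=\phi_{n,j,k}+\beta(x_{j,k-1})\,(E_n)_{j,k-1}, \tag{16}$$

where

$$\phi_{n,j,k}(x)=\big[P_n'(s_n(x))\big]_{-1+\beta(x_{j,k-1})}^{\,1-\beta(x_{j,k-1})},\qquad s_n(x)=\Big[\frac{c_n(a_n)-c_n(x)}{\kappa_n}\Big]_0^{U_n}.$$

Equation (16) says that $(f'E_n)_{j,k}=\phi_{n,j,k}$. The field $E_n$ is *triangular*, meaning that each component depends only on earlier coordinates. Its integral curves are found by successive quadratures and are therefore unique.

**Lemma 5.2** *For $0\le n\le K$,*

1. *$|E_n|\le1$, and $f'E_n$ has modulus $\omega/\kappa_n$,*
2. *$f'(a_n)\,U_nE_n(a_n)+f(a_n)=0$,*
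3. *the flow of $E_n$ takes $a_n$ to $a_{n+1}$ in time $U_n$.*

**Proof:** 1. The constant blocks have norm at most one by (13) and (15). On the other blocks, $|\phi_{n,j,k}|\le1-\beta(x_{j,k-1})$, so (16) gives the bound by induction on $k$. On the constant blocks, $f'E_n$ has modulus $\omega$ because $f'$ does. Each $\phi_{n,j,k}$ is formed by maxima and minima from functions of modulus $\omega/\kappa_n$, so it has this modulus too.

2. On blocks $j<n$, the entries of $a_n$ are nonpositive and $f$ is the identity. On block $n$ the claim is the recursion for $v_k$, or $g(r_0)=U_0g'(r_0)$ if $n=0$. The blocks $j>n$ are treated together with part 3.

3. Consider the curve $x(s)$, $0\le s\le U_n$, that starts at $a_n$, moves with the prescribed constant velocity on the blocks $j\le n$, and equals $\boldsymbol\rho(P_n(s))$ on the blocks $j>n$. It ends at $a_{n+1}$, and $s_n(x(s))=s$. For $j>n$ we have $f_{j,k}(x(s))=P_n(s)$. By Lemma 5.1 and (13),

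$$|P_n'(s)|\le m(P_n(s))\le1-\beta(x_{j,k-1}(s)).$$

Hence $\phi_{n,j,k}(x(s))=P_n'(s)$. As $f'$ is invertible, $x$ is an integral curve of $E_n$. At $s=0$ we obtain $U_n\phi_{n,j,k}(a_n)=-p_n=-f_{j,k}(a_n)$, which completes part 2. **Q.E.D.**

For $u=(\xi,\lambda)$ in $\mathfrak v=\mathbb R^N\times\mathbb R^{K+1}$, put

$$\|u\|=|\xi|+\sum_{n=0}^K|\lambda_n|,\qquad X_u=\xi+\sum_{n=0}^K\lambda_n\theta^{n+1}E_n . \tag{17}$$

Let $u_n^*$ have $\lambda_n=U_n/\theta^{n+1}$ as its only nonzero entry, so that $X_{u_n^*}=U_nE_n$.

**Lemma 5.3** *The element $u_n^*$ is the unique least-norm solution in $\mathfrak v$ of $f'(a_n)X_u(a_n)+f(a_n)=0$.*

**Proof:** By Lemma 5.2 the equation is $X_u(a_n)=U_nE_n(a_n)$. Apply $c_n$ to it. We have $c_n(E_n)=-\kappa_n$. For $i<n$, $\theta^{i+1}|c_n(E_i)|\le\theta^n$. For $i>n$, (15) gives $\theta^{i+1}|c_n(E_i)|\le C\alpha<1$. Therefore

$$\kappa_nU_n\le\theta^{n+1}\kappa_n|\lambda_n|+\theta^n\big(\|u\|-|\lambda_n|\big).$$

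Since $\theta\kappa_n>1$, this forces $\|u\|\ge U_n/\theta^{n+1}$. Equality requires $\lambda_n$ to be the only nonzero entry, and then $u=u_n^*$. **Q.E.D.**

### 5.3 Passage to a group action

**Proof of Theorem 5.1:** Let $Q$ be a closed cube centered at $0$ whose interior contains $\{|x|\le2R\}$ and the integral curves of Lemma 5.2.

• *Polynomial approximation.* The functions $\beta$, $g'$ and $\phi_{n,j,k}$ are bounded and have modulus $\omega/\kappa$, where $\kappa=\min_n\kappa_n>1/\theta$. Each is a uniform limit on $Q$ of polynomials in the same variables that have the same value at $0$ and have modulus $\theta\omega$ on $Q$.

To see this, convolve with a narrow Gaussian, which preserves the modulus and produces an entire function. Truncate its Taylor series and adjust the constant term. The truncation error has an arbitrarily small Lipschitz constant on $Q$. This is enough, because $\omega(t)/t$ is bounded below by a positive constant on bounded intervals.

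Insert the $i$-th approximations in (14), (16) and (17), with $b$ and $g$ obtained by integration from $0$ and the constant blocks unchanged. This gives polynomial maps $f^i$ and triangular polynomial fields $E^i_n$ and $X^i_u$. We have $f^i(0)=0$ and $(f^i)'(0)=I$. On $Q$,

$$f^i\to f,\qquad (f^i)'\to f',\qquad E_n^i\to E_n\quad\text{uniformly},$$

and $(f^i)'$ and $(f^i)'E_n^i$ have modulus $\theta\omega$. Take $i$ so large that $|E^i_n|\le\theta$ on $Q$.

• *The group.* Assign positive integer weights to the coordinates, in order, so that each coordinate has greater weight than every monomial in the corresponding component of any $E^i_n$. The polynomial vector fields that strictly lower weight form a finite dimensional nilpotent Lie algebra. It contains all $X^i_u$. Its elements are triangular, hence complete.

Let $\mathfrak g=\mathfrak v\oplus[\mathfrak g,\mathfrak g]$ be the free nilpotent Lie algebra on $\mathfrak v$ of sufficiently large step. Then $u\mapsto X^i_u$ extends to a homomorphism on $\mathfrak g$. By Palais's theorem [13], a homomorphism from a finite dimensional Lie algebra to vector fields, all of them complete, is induced by a right action of the simply connected group. Our action contains the translations, so it is transitive.

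Extend the norm by $\|u+u'\|=\|u\|+\|u'\|$ for $u\in\mathfrak v$ and $u'\in[\mathfrak g,\mathfrak g]$. Choose the norm on $[\mathfrak g,\mathfrak g]$ so large that, on $Q$, $|X^i_{u'}|\le\frac12\|u'\|$ and $(f^i)'X^i_{u'}$ has modulus $\|u'\|\,\omega$.

• *The hypotheses.* The point $y=0$ is a regular zero of $f^i$. The translations show that $d(0,a_0)\le r_0<r$ and that the norm (8) is at most $|\cdot|$.

For all $u\in\mathfrak g$, on $Q$ we have $|X^i_u|\le C\|u\|$, and $x\mapsto\mathrm df^i_x(u)$ has modulus $C\|u\|\,\omega$. The first bound gives $B_R(0)\subset\{|x|<2R\}$. It also shows that the ends $x,z$ of a broken curve of length $\ell$ in $B_R(0)$ satisfy $|x-z|\le C\ell$. Hence

$$\|\mathrm df^i_x-\mathrm df^i_z\|\le C\omega(C\ell)\le(1+\varepsilon)\,\omega(\ell).$$

• *The iterates.* For each $i$ take any Newton sequence $(y^i_n)$ for $f^i$ with $y_0^i=a_0$. We show by induction on $n\le K+1$ that $y^i_n$ is defined for large $i$ and tends to $a_n$.

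Assume this for some $n\le K$. For large $i$ the linear equation is

$$X^i_u(y^i_n)=-(f^i)'(y^i_n)^{-1}f^i(y^i_n),$$

and its right side tends to $U_nE_n(a_n)$. It is solved by $u_n^*$ plus a translation tending to zero. So the least-norm solutions satisfy $\limsup_i\|u^i_n\|\le\|u_n^*\|$.

These solutions lie in $\mathfrak v$, since a nonzero component in $[\mathfrak g,\mathfrak g]$ could be replaced by a translation of smaller norm. Every limit point of $(u^i_n)_i$ solves the equation of Lemma 5.3, so $u^i_n\to u_n^*$.

The fields $X^i_{u^i_n}$ therefore converge to $U_nE_n$ uniformly on $Q$. By the Arzelà–Ascoli theorem and the uniqueness of the integral curves of $E_n$, their integral curves from $y_n^i$ converge as well. Lemma 5.2 gives $y^i_{n+1}\to a_{n+1}$. The choices of Newton sequences were arbitrary, so the convergence is uniform over them.

• *Conclusion.* The point $a_{K+1}$ lies outside $\{|x|\le2R\}$. It differs from $a_0,\dots,a_K$, because $c_K(a_{K+1})<0<c_K(a_n)$ for $n\le K$. Take a smooth function $\zeta$ that vanishes near $a_{K+1}$ and equals one near $\{|x|\le2R\}\cup\{a_0,\dots,a_K\}$.

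For large $i$, the map $\zeta f^i$ satisfies the same hypotheses on $B_R(0)$ as $f^i$, and it has the same Newton iterates $y_0,\dots,y_{K+1}$ from $a_0$. It vanishes identically near $y_{K+1}\notin B_R(0)$, so all later steps are zero. **Q.E.D.**

## 6 Concluding remarks

Theorems 4.1 and 5.1 identify the number $\sigma$ in (5) as the largest radius that the modulus $\omega$ guarantees for the least-norm iteration on all homogeneous manifolds. In the Lipschitz case, the passage from Banach spaces to this class lowers the optimal constant from $2/3$ to exactly $1-1/\sqrt5$.

- *Smaller classes.* The extremal examples use non-Euclidean norms and nontrivial stabilizers, and their dimension is not bounded in advance. A larger radius may hold for Hilbert norms or for a particular manifold.
- *Other iterations.* We have not treated Version 2 of [12], which works in a fixed exponential chart. Nor have we treated other rules for selecting $u_n$ modulo the stabilizer, such as those surveyed in [11]. Lemma 4.4 applies to any selection with $\|u_n\|<U_*$ and may be useful there.

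## Appendix

**Proof of Lemma 5.1:** For $p,U>0$ and $q\ge0$ let

$$\Gamma(p,U,q)=\int_0^1\min\{U\omega(Ut),\ p+Um(q)\}\,dt .$$

This function is positive and continuous, strictly increasing in $U$, and nonincreasing in $q$. So $q\mapsto\Gamma(p,U,q)$ has a unique fixed point, which exceeds a given $q$ exactly when $\Gamma(p,U,q)>q$. Starting from $p_0=h(\sigma)$ and $U_0$, define

$$p_{n+1}=\Gamma(p_n,U_n,p_{n+1}),\qquad U_{n+1}=p_{n+1}/m(p_{n+1}).$$

• We first show that $p_1>p_*$. By (4),

$$h(\sigma)+D(\sigma)=U_*h'(\sigma)\ge U_*h'(r_*)=p_* .$$

Since $\sigma\le\psi(\sigma)=U_*$ and $D$ is nondecreasing, (6) gives

$$U_*\omega(U_*)=2p_*-D(U_*)\le2p_*-D(\sigma)\le p_0+p_*=p_0+U_*m(p_*).$$

Thus $\Gamma(p_0,U_*,p_*)=\Omega(U_*)=p_*$. As $U_0>U_*$, we get $\Gamma(p_0,U_0,p_*)>p_*$.

• Next let $p>p_*$ and $U=p/m(p)$, so that $U>U_*$. We claim that

$$\Gamma(p,U,p)=\int_0^1\min\{U\omega(Ut),2p\}\,dt>p. \tag{18}$$

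If $U\omega(U)\le2p$, the integral is $\Omega(U)$, and

$$\Omega(U)/U>\Omega(U_*)/U_*=m(p_*)\ge m(p)=p/U .$$

If $U\omega(U)>2p$, concavity shows that the integrand exceeds $2pt$ for $0<t<1$. This proves (18).

Hence $p_*<p_1<p_2<\cdots$ and $U_*<U_1<U_2<\cdots$. A finite limit of $p_n$ would give equality in (18), so $p_n\to\infty$. Choose $K\ge1$ with $\rho(p_K)\ge\bar r$. Since $t-b(t)$ is affine for $t\ge\bar r$,

$$U_K-\rho(p_K)=\chi(\bar r)-\bar r>2R .$$

• Finally, define $P_n$ by $P_n(0)=p_n$ and

$$P_n'(s)=\min\{\omega(s)-p_n/U_n,\ m(p_{n+1})\}.$$

This derivative is nondecreasing, has modulus $\omega$, and starts at $-p_n/U_n$. Therefore $P_n\ge0$ on $[0,U_n]$. A change of variable gives $P_n(U_n)=\Gamma(p_n,U_n,p_{n+1})=p_{n+1}$.

We have $p_n/U_n\le m(p_n)$. This is an equality for $n\ge1$, and for $n=0$ it follows from $p_0/U_0\le p_*/U_*=m(p_*)\le m(p_0)$.

Where $P_n'\le0$, convexity gives $P_n\le p_n$, so $|P_n'|\le p_n/U_n\le m(P_n)$. Where $P_n'>0$, it gives $P_n\le p_{n+1}$, so $P_n'\le m(p_{n+1})\le m(P_n)$. **Q.E.D.**
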